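# A Trace Condition for the Semiglobal Practical Output Stabilization of LTI Systems by One Layer of Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of uncoupled, non-leaky integrate-and-fire neurons driven by a plant output reproduces a static output feedback, up to an error that is bounded in an integral norm. Emulation-based designs treat this error as a disturbance, and so they need a stabilizing static feedback. We determine which linear time-invariant (LTI) plants such a layer can stabilize when the error is put to use. Stabilization is semiglobal and practical, and the designer chooses the neurons' input functions and a positive-measure set of initial membrane potentials. A stabilizable and detectable plant $(A,B,C)$ with nonzero transfer matrix can be stabilized in this sense if and only if $CB\neq0$ or the sum of its poles is negative. If $CB\ne0$ and the plant is observable, with $n$ states and $m$ inputs, then $2(n+m+1)$ output-driven neurons emulate any stabilizing linear *state* feedback. They do so to any prescribed accuracy, on any prescribed ball of initial states, and from arbitrary initial potentials. All results concern the exact, noise-free model.

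## I. Introduction

Neuromorphic controllers act on a plant through spikes of fixed amplitude, so that only the spiking times carry information. Such loops were studied earlier under the name of pulse frequency modulation, see [7]. Recently, Petri, Scheres, Steur and Heemels [1] gave a systematic design for LTI plants. They showed that one layer of integrate-and-fire neurons emulates a static output feedback in an integral norm, and that a Hurwitz loop tolerates errors in this norm. Their standing assumption is that $A+BKC$ is Hurwitz for some $K$.

Related results for LTI plants either use a stabilizing static feedback or add dynamics to the controller. Leaky neurons and nonlinear plants are treated in [2], [3], with the state as input to the neurons. In [4], spikes of variable amplitude give semiglobal asymptotic stability, again for plants stabilizable by static output feedback. Every stabilizable and detectable plant is covered in [5], but there the spikes only transmit the measurement, and an analog filter and dynamic controller drive the plant. The networks in [6] use recurrent connections and filtered spikes.

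This paper asks what the architecture of [1] can do without any such additions. One might expect it to do no more than static feedback, since *every* layer emulates one. However, the emulation error is determined by the membrane potentials, and these are a memory. We show that, for semiglobal practical stabilization from a designed set of initial potentials, the only limit to this memory is the conservation of phase volume. The contributions are the following.

- If $CB=0$ and $\operatorname{tr}A\ge0$, then under any layer almost every trajectory keeps returning arbitrarily close to its largest distance from the origin (Theorem 2).
- For minimal plants there is no other obstruction. Neurons fed by a rectified linear function of the output plus a constant current suffice (Theorem 1).
- If $CB\neq0$ and the plant is observable, a number of neurons independent of the accuracy and of the ball of initial states emulates state feedback, from any initial potentials. This design uses rapidly oscillating input functions (Theorem 3).

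To our knowledge, Theorem 1 is the first exact characterization of the plants that this architecture can stabilize from the output. It covers plants that no locally Lipschitz memoryless output feedback can stabilize, even a time-varying one.

Several ingredients have classical origins. Liouville's formula gives a trace obstruction in Brockett's problem on time-varying output gains [8], [9]. Monodromy assignment by a periodic gain is the idea behind generalized holds [10]. Carrying information in the low-order digits of a control signal goes back to [11], [12], and saturating a fast observer to [13].

## II. Preliminaries

We write $r_+:=\max\{0,r\}$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\operatorname{vol}$ is Lebesgue measure. Solutions are right-continuous, and $\int_0^tu$ includes the Dirac impulses of $u$ in $(0,t]$. As in [1], $\|v\|_\star:=\sup_{t\ge0}|\int_0^tv|$.

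## III. System and neuromorphic controller

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. In suitable orthonormal coordinates $x=(x_1,x_2,x_3)$,
$$A=\begin{bmatrix}A_1&*&*\\0&A_2&*\\0&0&A_3\end{bmatrix},\quad B=\begin{bmatrix}*\\B_2\\0\end{bmatrix},\quad C=\begin{bmatrix}0&C_2&*\end{bmatrix}, \tag{2}$$
with $(A_2,B_2,C_2)$ minimal. The plant is stabilizable and detectable exactly when $A_1$ and $A_3$ are Hurwitz. Moreover, $CB=C_2B_2$, and $\operatorname{tr}A_2$ is the sum of the poles of the transfer matrix, counted with multiplicity.

A *layer* consists of finitely many neurons with membrane potentials $\xi_i\in[0,1)$ and dynamics
$$\dot\xi_i=g_i(y),\qquad i=1,\dots,N. \tag{3}$$
The *currents* $g_i$ are continuous, nonnegative and of at most linear growth. When $\xi_i$ reaches $1$, it is reset to $0$ and the neuron adds to $u$ a Dirac impulse with fixed weight $\alpha_i\in\mathbb R^m$. Thus $x$ jumps by $B\alpha_i$. Simultaneous spikes add up, and $\dot x=Ax$ between spikes. After normalizing the thresholds, all networks with Dirac spikes in [1] are layers.

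Up to time $t$, neuron $i$ fires $\xi_i(0)-\xi_i(t)+\int_0^tg_i(y)$ times. Hence
$$\Big\|u-\sum\nolimits_i\alpha_ig_i(y)\Big\|_\star\le\sum\nolimits_i|\alpha_i|, \tag{4}$$
which is the emulation property of [1, Thm. 1]. As observed in [2], the variable $x_c:=x+B\sum_i\alpha_i\xi_i$ has no jumps and satisfies
$$\dot x_c=A\Big(x_c-B\sum\nolimits_i\alpha_i\xi_i\Big)+B\sum\nolimits_i\alpha_ig_i(y). \tag{5}$$
By Gronwall's inequality, states and spike counts are bounded on bounded time intervals, uniformly over bounded sets of initial conditions. The closed loop therefore defines a Borel semiflow $\varphi_t$ on $\mathbb R^n\times[0,1)^N$, without Zeno behavior.

**Definition 1.** System (1) is *layer-stabilizable* if, for all $R>\varepsilon>0$, there are a layer and a set $\Xi\subseteq[0,1)^N$ of positive measure such that $\limsup_{t\to\infty}|x(t)|\le\varepsilon$ whenever $|x_0|\le R$ and $\xi(0)\in\Xi$.

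This is semiglobal practical stabilization in the spirit of [14]. The condition on $\Xi$ rules out designs that need exact initial potentials.

## IV. Stabilizability by one layer of neurons

If the transfer matrix is zero, then $x_2$ is absent and stabilization is possible only when $A$ is already Hurwitz. The main result covers all other plants.

**Theorem 1.** *Suppose that the transfer matrix of (1) is not identically zero. The following statements are equivalent.*

*I. System (1) is layer-stabilizable.*

*II. System (1) is stabilizable and detectable, and $CB\ne0$ or $\operatorname{tr}A_2<0$.*

*III. There are $M_0,\lambda>0$ such that, for all $R>\varepsilon>0$, there exist a layer with currents*
$$g_i(y)=I_i+(w_i^\top y)_+,\qquad I_i\ge0, \tag{6}$$
*and a nonempty open box $\Xi$ for which $|x_0|\le R$ and $\xi(0)\in\Xi$ imply*
$$|x(t)|\le M_0Re^{-\lambda t}+\varepsilon\qquad\text{for all }t\ge0. \tag{7}$$

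The necessity of item II rests on Section V. Sufficiency is obtained in two steps.

**Step 1:** We shape the emulation error so that the layer realizes a periodic controller with one internal state, which integrates the rectified output (Section VI).

**Step 2:** We show that such a controller stabilizes every plant satisfying item II (Section VII).

## V. A volume obstruction

When $CB=0$, a spike does not change the currents at the instant it is fired. As a result, the neurons cannot contract phase volume.

**Theorem 2.** *Consider (1) with $CB=0$ in closed loop with any layer. For all Borel sets $\mathcal B$ and all $t\ge0$,*
$$\operatorname{vol}\varphi_t^{-1}(\mathcal B)\le e^{-t\operatorname{tr}A}\operatorname{vol}\mathcal B. \tag{8}$$
*If $\operatorname{tr}A\ge0$, then for almost every $(x_0,\xi(0))$,*
$$\limsup_{t\to\infty}|x(t)|=\sup_{t\ge0}|x(t)|. \tag{9}$$
*If $\operatorname{tr}A>0$, almost every solution is unbounded.*

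The proof is given in Appendix A.

## VI. Approximation properties beyond static feedback

Given a matrix $K$, a column $\beta$, a row $\gamma$ and numbers $\mu>0$ and $\eta_0$, consider the control law
$$\begin{aligned}\int_0^tu&=\int_0^tKy+\beta\big[F(t,\eta(t))-F(0,\eta_0)\big]+E(t),\\ \dot\eta&=(\gamma y)_+-\mu,\qquad \eta(0)=\eta_0,\end{aligned} \tag{10}$$
where $E$ is an implementation error. We call $F:\mathbb R^2\to\mathbb R$ *admissible* if it is continuous and periodic in $t$, and its average over one period is affine in $\eta$.

**Proposition 1.** *Let $F$ be admissible, $L>|\eta_0|$ and $\zeta>0$. There are a layer with currents (6) and a nonempty open box $\Xi$ such that, for every measurable locally bounded signal $y$ and every $\xi(0)\in\Xi$, (10) holds with $|E(t)|\le\zeta$ whenever $|\eta(t)|\le L$.*

The proof, in Appendix B, uses groups of neurons that share a current, fire in turn, and have weights summing to zero. These groups contribute nothing to the static feedback in (4). They act only through the emulation error.

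## VII. Practical stability of the closed-loop system

The next result completes Step 2.

**Proposition 2.** *Under the assumption and item II of Theorem 1, there exist $K,\beta,\gamma$ and $M_0,\lambda>0$ with the following property. For all $R>\varepsilon>0$, there are $\mu,\zeta,L>0$, an $\eta_0$ with $|\eta_0|\le L-1$, and an admissible $F$ such that, if $|x_0|\le R$ and (1), (10) hold on $[0,t']$ with $|E|\le\zeta$ and $|\eta|\le L$, then (7) and $|\eta|\le L-1$ hold on $[0,t']$.*

The proof is in Appendix C. The controller makes the output oscillate, so that the rectifier in (10) acts as a gate. While the gate is open, $\eta$ records the deviation of the plant from the nominal oscillation. While it is closed, the recorded value is used to steer the plant. This assigns the Floquet multipliers freely except for their product, and item II is what allows that product to be less than one.

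*Proof of Theorem 1.* Clearly, III implies I.

Assume II, and apply Proposition 1 to the controller from Proposition 2. The continuous function $|\eta|$ cannot reach $L$, because it is at most $L-1$ up to the first such time. Hence (7) holds for all $t$, which is III.

Assume I. Since $x_3(t)=e^{A_3t}x_3(0)$ for every layer and $\varepsilon$ is arbitrary, $A_3$ is Hurwitz. The solutions from $(x_1,0,0)$ and from $0$, with the same $\xi(0)$, have the same spikes and differ by $(e^{A_1t}x_1,0,0)$. So $A_1$ is Hurwitz too.

Finally, suppose that $CB=0$ and $\operatorname{tr}A_2\ge0$. If $x_3(0)=0$, then $(x_2,\xi)$ follows the closed loop formed by $(A_2,B_2,C_2)$ and the layer. The set $\{\varepsilon<|x_2(0)|\le R\}\times\Xi$ has positive measure, and (9) fails for this loop at each of its points. This contradicts Theorem 2. ∎

**Remark 1.** The bound (7) contains $R$ rather than $|x_0|$ because the layer always starts with a probing oscillation of size proportional to $R$. The number of neurons and the box $\Xi$ depend on $R$ and $\varepsilon$.

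## VIII. Emulation of state feedback

For observable plants with $CB\neq0$, the restrictions in Remark 1 can be removed by using more general currents. This gives a semiglobal counterpart of [1, Thm. 4] that needs no stabilizing output gain.

**Theorem 3.** *Suppose that $CB\ne0$, that $(A,C)$ is observable, and that $\bar A:=A+BK$ is Hurwitz. For all $R,\varepsilon>0$, there is a layer with $N=2(n+m+1)$ neurons such that, for all $|x_0|\le R$ and all $\xi(0)\in[0,1)^N$,*
$$|x(t)-e^{\bar At}x_0|\le\varepsilon\qquad\text{for all }t\ge0. \tag{11}$$

The proof is in Appendix D. Because $CB\ne0$, every neuron can see the spikes of the others in the output. Two neurons protect the low-order digits of the output from the drift of the plant. Another $2n$ neurons run an observer whose state is stored in those digits. The last $2m$ neurons apply the feedback, with spikes that leave the digits unchanged.

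**Remark 2.** Theorems 1 and 3 describe what is achievable in the exact model. Both constructions use exact relations between parameters, and the currents in Theorem 3 resolve very small changes of $y$. We do not claim robustness to parameter errors or to measurement noise.

## IX. Case studies

### A. Chains of integrators

Consider a minimal realization of $1/(s^{n-1}(s+d))$ with $n\ge2$. Here $CB=0$, so the plant is layer-stabilizable if and only if $d>0$. In particular, the double integrator with position measurement is not layer-stabilizable. On the other hand, one arbitrarily slow stable pole suffices for a chain of any length. For $n\ge3$, no static gain is stabilizing, because $s^n+ds^{n-1}-K$ has no linear term.

### B. A plant that memoryless feedback cannot stabilize

Let
$$A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$
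Under any locally Lipschitz feedback $u=k(t,y)$, the difference $v$ of two solutions satisfies
$$\dot v_1=v_1+v_2,\qquad \dot v_2=v_1+l(t)v_2,$$
with $l$ locally bounded. From $v(0)=(R,0)$ we get $v\ge0$ componentwise, and hence $v_1(t)\ge Re^t$. So no such feedback is practically stabilizing. By Theorem 3, eight neurons nevertheless emulate any stabilizing state feedback on any prescribed ball.

This plant also shows that item III cannot be made global. For currents (6), the sum $\sum_i\alpha_ig_i(y)$ is affine on $y\ge0$, say with slope $k$. While $y\ge0$, (5) reads $\dot x_c=(A+BkC)x_c+O(1)$. The matrix $A+BkC$ has positive off-diagonal entries and a positive eigenvector $v$ with eigenvalue larger than $1$. For large $r$, comparison shows that $x_c(0)=rv$ implies $x_c(t)\ge re^tv$, which also keeps $y$ positive. Thus every layer with currents (6) has unbounded solutions.

## X. Conclusions

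We characterized the LTI plants that one layer of non-leaky integrate-and-fire neurons can stabilize from the output, semiglobally and practically, from a designed set of initial potentials. Beyond stabilizability and detectability, volume must be contracted somewhere: by the plant, through a negative sum of poles, or at the spikes, through $CB\ne0$. In the latter case, for observable plants, a fixed number of neurons emulates state feedback from arbitrary potentials. Whether arbitrary potentials can always be allowed when $CB=0$ and $\operatorname{tr}A_2<0$ remains open.

## Appendix

### A. Proof of Theorem 2

Identify $[0,1)^N$ with the torus $\mathbb T^N$. The map $(x,\xi)\mapsto(x_c,\xi)$ is a volume-preserving bijection, and $y=Cx_c$ because $CB=0$. So (3), (5) define a vector field on $\mathbb R^n\times\mathbb T^N$. It is discontinuous only through the sawtooth functions $\xi_i\in[0,1)$ in (5).

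Mollify these sawtooth functions and the $g_i$. The resulting smooth fields are complete and have divergence
$$\operatorname{tr}A+\sum\nolimits_i\nabla g_i^\nu(y)^\top CB\alpha_i=\operatorname{tr}A.$$
Their flows $\varphi^\nu_t$ therefore multiply volume by $e^{t\operatorname{tr}A}$.

Fix a bounded Borel set $D$. Take $\tau>0$ so small that no neuron fires twice in $[0,\tau]$ along solutions from $D$. Call $p\in D$ *regular* if all $\xi_i(0)\neq0$ and every spike in $[0,\tau]$ occurs while the current of the firing neuron is positive.

*Almost every $p$ is regular.* Fix $i$, $x_0$ and all initial potentials except $\xi_i(0)$. Until neuron $i$ first fires, $y$ equals the continuous output $y^{(i)}$ of the loop without that neuron. A first spike at zero current requires $1-\xi_i(0)$ to be a critical value of the $C^1$ function $t\mapsto\int_0^tg_i(y^{(i)})$. The claim follows from the theorems of Sard and Fubini.

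*For regular $p$, $\varphi_\tau^\nu(p)\to\varphi_\tau(p)$.* The mollified trajectories are uniformly Lipschitz on $[0,\tau]$. Any uniform limit satisfies (3) at all times, and satisfies (5) whenever no $\xi_i$ is zero. Suppose that such a limit agrees with the true solution on $[0,t']$, where $t'<\tau$. By regularity, each $\xi_i(t')$ is nonzero or has positive derivative. So, along both trajectories, no potential vanishes on some interval $(t',t'')$, and $x$ is right-continuous at $t'$. On this interval both satisfy $\dot x=Ax$ and (3), so they agree there too. Hence the limit is the true solution.

For open $\mathcal B$, Fatou's lemma now gives
$$\operatorname{vol}\big(D\cap\varphi_\tau^{-1}(\mathcal B)\big)\le\liminf_\nu\operatorname{vol}(\varphi^\nu_\tau)^{-1}(\mathcal B)=e^{-\tau\operatorname{tr}A}\operatorname{vol}\mathcal B.$$
Outer regularity extends this to Borel sets. Given $t$ and a bounded set $D_0$, choose $D$ to contain all trajectories from $D_0$ up to time $t$, and iterate with $\tau=t/l$ for a large integer $l$. Letting $D_0$ exhaust the state space gives (8).

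Let $\mathcal W_r$ be the set of initial conditions with $\sup_t|x(t)|\le r$. It has finite volume, and $\mathcal W_r\subseteq\varphi_t^{-1}(\mathcal W_r)$. If $\operatorname{tr}A\ge0$, then (8) shows that $\varphi_t^{-1}(\mathcal W_r)\setminus\mathcal W_r$ is a null set. Every point at which (9) fails lies in such a set with $r$ rational and $t$ an integer. If $\operatorname{tr}A>0$, the same inclusion and (8) give $\operatorname{vol}\mathcal W_r=0$. ∎

### B. Proof of Proposition 1

Let $P$ be the period, and write $F=F_0+\bar k\eta+\text{const}$, where $F_0$ has zero time average. The terms of (10) other than $F_0$ and $E$ form the integral of
$$Ky+\beta\bar k(\gamma y)_+-\beta\bar k\mu.$$
By (4), neurons with currents $(\pm y_i)_+/\delta$, $(\gamma y)_+/\delta$ and $1/\delta$, and weights of order $\delta$, reproduce it within $O(\delta)$.

By Fejér's theorem, $F_0$ is a uniform limit on $\mathbb R\times[-L,L]$ of finite sums $\operatorname{Re}\sum_{l\ge1}f_l(\eta)e^{2\pi \mathrm ilt/P}$ with continuous $f_l$. The functions $e^{2\pi\mathrm iw\eta}$ with $0<w<1/(P\mu)$ span a dense subspace of $C([-L,L];\mathbb C)$. This follows by duality, as in [15]: a measure annihilating them has an entire Fourier transform that vanishes on an interval, so it is zero.

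Hence, whenever $|\eta(t)|\le L$, the value $F_0(t,\eta(t))$ is approximated to any prescribed accuracy by a fixed finite sum of terms $\Phi(\vartheta(t))$. Each $\Phi$ is a sinusoid of period $1$, and
$$\vartheta=\frac{lt}P+w(\eta-\eta_0),\qquad \dot\vartheta=\Big(\frac lP-w\mu\Big)+(w\gamma y)_+.$$
Thus $\dot\vartheta$ is a current of the form (6), and $\vartheta(0)=0$.

For each term, take $J$ neurons with this current and with
$$\alpha_i=\beta\Big[\Phi\Big(\frac iJ\Big)-\Phi\Big(\frac{i-1}J\Big)\Big],\qquad 1-\xi_i(0)\in\Big(\frac{i-1}J,\frac iJ\Big).$$
They fire in cyclic order. When they have fired $j$ spikes in total, $|\vartheta-j/J|\le1/J$ and the fired weights sum to $\beta[\Phi(j/J)-\Phi(0)]$. The group therefore reproduces $\beta[\Phi(\vartheta(t))-\Phi(0)]$ within $O(1/J)$, uniformly in $t$. Taking each of the finitely many errors small enough proves the result. ∎

### C. Proof of Proposition 2

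**1) Reduction to one input and one output.** For a minimal triple, $A_2+B_2KC_2$ is cyclic for some, and hence for generic, $K$ [16]. It is also invertible for generic $K$. Indeed, by minimality, we can choose $K$ so that $B_2KC_2$ maps $\ker A_2$ isomorphically onto a complement of $\operatorname{im}A_2$. Then $A_2+rB_2KC_2$ is invertible for small $r\ne0$.

Fix $K$ with both properties. A controllable pair with a cyclic state matrix is controllable from a generic input direction [17], and the dual statement holds for outputs. So we can choose $\beta,\gamma$ such that the middle blocks $(\hat A,\hat b,\hat c)$, in the decomposition (2), of
$$A_0:=A+BKC,\qquad b:=B\beta,\qquad c:=\gamma C$$
form a minimal triple, with $cb\neq0$ if $CB\ne0$. Note that $\hat c\hat b=cb$. If $CB=0$, then $\operatorname{tr}\hat A=\operatorname{tr}A_2<0$.

The variable $z:=x-bF(t,\eta)-BE$ is absolutely continuous, and (1), (10) become
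$$\dot z=A_0x,\qquad\dot\eta=(cx)_+-\mu,\qquad x=z+bF(t,\eta)+BE. \tag{12}$$

Choose $T>0$ so small that $T\|\hat A\|<\pi$ and that $2\pi\mathrm i/T$ is neither an eigenvalue of $A_0$ nor a zero of $c(sI-A_0)^{-1}b$. Then there are sinusoids $U_p,z_p,x_p$ of period $T$ with
$$\dot z_p=A_0x_p,\qquad x_p=z_p+bU_p,\qquad y_p:=cx_p=\pi\sin(2\pi t/T).$$
We have $\int_0^T(y_p)_+=T$. Let $\chi$ be the indicator function of $\{t:y_p(t)>0\}$.

**2) Assignment of the multipliers.**

**Lemma 1.** *There is a continuous $T$-periodic function $k$ with $k(0)=0$ such that the following system is exponentially stable:*
$$\dot z=A_0(z+bk\eta),\qquad\dot\eta=\chi\,c(z+bk\eta). \tag{13}$$

*Proof.* In the variables $z_1$, $(z_2,\eta)$, $z_3$, the system is block triangular, with Hurwitz outer blocks $A_1$ and $A_3$. So it suffices to treat the middle block.

Let $\Psi_\kappa$ be its monodromy matrix when $k=\kappa$ on $(0,T/2)$ and $k=0$ on $(T/2,T)$. By Liouville's formula,
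$$\det\Psi_\kappa=\exp\big(T\operatorname{tr}\hat A+\kappa\,cb\,T/2\big).$$

Let $o:=[0\ \cdots\ 0\ 1]$. The pair $(\Psi_0,o)$ is observable. Otherwise $\Psi_0$ has an eigenvector $(v,0)$, so that $v$ is an eigenvector of $e^{\hat AT}$ with $\hat c\int_0^{T/2}e^{\hat As}v\,ds=0$. Since $T\|\hat A\|<\pi$, the vector $v$ is an eigenvector of $\hat A$, and the integral is a nonzero multiple of $v$. This contradicts observability of $(\hat A,\hat c)$.

By analyticity, $(\Psi_\kappa,o)$ is observable for all $\kappa$ outside a discrete set. We can therefore fix $\kappa$ such that this pair is observable and $\det\Psi_\kappa<1$. When $CB=0$, we take $\kappa=0$.

The pair $(\Psi_\kappa,o\Psi_\kappa)$ is also observable. By pole placement, there is a column $l$ such that all eigenvalues of $(I+lo)\Psi_\kappa$ equal $(\det\Psi_\kappa)^{1/(n_2+1)}<1$, where $n_2$ is the size of $\hat A$. Comparing determinants gives $1+ol=1$, so $l=(l',0)$.

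On $(T/2,T)$, the state $\eta$ in (13) is constant. The pair $(\hat A,\hat A\hat b)$ is controllable because $\hat A$ is invertible. So we can redefine $k$ on this interval to obtain
$$\int_{T/2}^Te^{\hat A(T-s)}\hat A\hat b\,k(s)\,ds=l'.$$
The monodromy matrix is then $(I+lo)\Psi_\kappa$. It depends continuously on $k\in L^1(0,T)$, so we may replace $k$ by a continuous function vanishing at $0$ and $T$. ∎

**3) Tracking a slowly varying amplitude.** Let $a(t)>0$ be locally Lipschitz, let $\dot\eta^*=a(y_p)_+-\mu$, and consider the law and normalized error
$$F=aU_p+k(\eta-\eta^*),\qquad e=(e_z,e_\eta):=\frac{(z-az_p,\ \eta-\eta^*)}{a}. \tag{14}$$

**Lemma 2.** *There are $M\ge1$, $\lambda_0>0$ and $r_0\in(0,1]$, independent of $a$ and $\mu$, with the following property. Suppose that (12), (14) hold on an interval starting at $t_0$, with $|\dot a|\le\nu a$, $|E|\le\nu a$ and $|e(t_0)|+\nu\le r_0$. Then, on that interval,*
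$$|e(t)|\le M\big(\exp(-\lambda_0(t-t_0))\,|e(t_0)|+\nu\big).$$

*Proof.* With $d:=e_z+bke_\eta+BE/a$, we have $x=a(x_p+d)$ and
$$\dot e_z=A_0d-\frac{\dot a}a(z_p+e_z),\qquad \dot e_\eta=(y_p+cd)_+-(y_p)_+-\frac{\dot a}ae_\eta.$$
This is (13) with a forcing term bounded by
$$O\big(\nu(1+|e|)\big)+|cd|\,\mathbf 1_{\{|y_p|\le|cd|\}}.$$

Choose $T'$ such that every transition matrix of (13) over a time $T'$ has norm at most $1/4$. Let $r:=|e(t)|+\nu\le1$. By Gronwall's inequality, $e$ and $d$ are $O(r)$ on $[t,t+T']$. The part of this interval where $|y_p|\le|cd|$ has measure $O(r)$, so the norm of the forcing has integral $O(\nu+r^2)$. For small $r$, this gives
$$|e(t+T')|\le\tfrac12|e(t)|+O(\nu).$$
If $r_0$ is small enough, this estimate keeps $r$ small and can be iterated, which proves the claim. ∎

**4) Construction of $F$.** The controller starts a large oscillation, lets it decay, and then holds a small one. Since $F$ is periodic, we must also keep the first two stages from recurring.

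Set $r_1:=r_0/4$ and $r_2:=\min\{r_1/8,T/3\}$. Choose $\lambda>0$ with $2M\lambda\le r_2$ and $e^{\lambda T}\le3/2$. The constants $\mu\in(0,\varepsilon]$ and $\Lambda\ge6$ are fixed below. Choose a multiple $t_1$ of $T$ such that
$$a_0:=\mu e^{\lambda(t_1-T)}\in[\Lambda R,2\Lambda R].$$
Let $a=a_0$ on $[0,T]$, let $a(t)=\mu e^{\lambda(t_1-t)}$ on $[T,t_1]$, and let $a=\mu$ afterwards.

*Holding stage.* Define the $T$-periodic functions
$$\eta_h(t):=\mu\int_0^t\big((y_p)_+-1\big),\qquad F_h:=\mu U_p+k(\eta-\eta_h).$$

*Decaying stage.* On $[T,t_1]$, let $F^*$ be the law (14) with
$$\eta^*(t):=\eta_h(t)-r_1\mu-\int_t^{t_1}(a-\mu)(y_p)_+. \tag{15}$$

*Starting stage.* The vector $z_p(T)$ lies in the reachable subspace of $(A_0,A_0b)$. So there is a continuous input $U_s$, with $U_s(0)=0$ and $U_s(T)=U_p(T)$, that steers $\dot z_s=A_0(z_s+bU_s)$ from $0$ to $z_p(T)$ in time $T$. On $[0,T]$, set
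$$F^*:=\mu U_p+(a_0-\mu)U_s,\qquad z^*:=\mu z_p+(a_0-\mu)z_s.$$
Extend $\eta^*$ backward from $T$ by $\dot\eta^*=(c(z^*+bF^*))_+-\mu$, and put $\eta_0:=\eta^*(0)$.

Since $k$ vanishes at multiples of $T$, the function $F^*$ is continuous and equals $F_h$ at $t=0$ and $t=t_1$. Let $\sigma:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,-r_1\mu/2]$ and to $0$ on $[-r_1\mu/4,\infty)$. For a large multiple $P>t_1$ of $T$, define
$$F:=\begin{cases}F_h+\sigma(\eta-\eta_h(t))\,(F^*-F_h),&0\le t\le t_1,\\F_h,&t_1\le t\le P,\end{cases}$$
and extend it with period $P$. This function is continuous.

**5) Closed-loop estimate.** Assume $|x_0|\le R$ and $|E|\le\lambda\mu$. We first show that, on $[0,t_1]$,
$$\eta^*-\eta_h\le-r_1\mu,\qquad\text{and}\qquad\eta^*-\eta_h\le-r_1\mu-Ta/3\ \text{ where }a\ge3\mu. \tag{16}$$
On $[T,t_1]$, the first bound is immediate from (15). If $a(t)\ge3\mu$, then $t+T\le t_1$, and $a-\mu\ge a(t)/3$ on $[t,t+T]$. This gives the second bound. Similarly, the integral in (15) is at least $T(2a_0/3-\mu)$ at $t=T$. On $[0,T]$, the derivative of $\eta^*-\eta_h$ is at least $-\mu(y_p)_+$. So on that interval
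$$\eta^*-\eta_h\le-r_1\mu-T(2a_0/3-2\mu),$$
and (16) follows from $a_0\ge6\mu$.

By (16), $\sigma=1$ near $t=0$. Consider the largest initial subinterval of $[0,t_1]$ on which $\sigma=1$ along the solution.

We have $z(0)-z^*(0)=x_0-\mu x_p(0)$ and $\mu\le R$. On $[0,T]$ the law $F^*$ does not depend on $\eta$, so there $|(z-z^*,\eta-\eta^*)|\le M_1R$, with $M_1$ independent of $\Lambda$, $R$ and $\mu$. Fix $\Lambda:=\max\{6,M_1/\lambda\}$, so that this deviation is at most $\lambda a_0$. Lemma 2 with $\nu=\lambda$ then gives $|e|\le2M\lambda\le r_2$ from time $T$ on.

Thus $|\eta-\eta^*|\le r_2a$ on the whole subinterval. By (16) and the choice of $r_2$,
$$\eta-\eta_h\le-\tfrac58r_1\mu.$$
By continuity, the subinterval is all of $[0,t_1]$.

At $t_1$, the deviation from $(\mu z_p,\eta_h)$ is at most $2r_1\mu$. As long as $F=F_h$ along the solution, Lemma 2 with $a\equiv\mu$ gives
$$|(z-\mu z_p,\eta-\eta_h)|\le\mu M\big(2r_1e^{-\lambda_0(t-t_1)}+\lambda\big).$$
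This applies on $[t_1,P]$. Since $M\lambda\le r_1/16$, the right-hand side is at most $r_1\mu/8$ for all $t\ge P$ if $P$ is large. By continuity, $\sigma$ then remains zero for $t\ge P$, and the estimate holds for all $t\ge t_1$.

Altogether,
$$|x(t)|\le M_2\,a(t)\le M_2\big(3\Lambda Re^{-\lambda t}+\mu\big),$$
with $M_2\ge1$ independent of $R$, $\mu$ and $P$. Taking $\mu:=\varepsilon/M_2$ gives (7). We also obtain $|\eta|\le L-1$ for some $L$ independent of $P$.

**6) Admissibility.** The time average of $F_h$ is affine in $\eta$. The time average $D(\eta)$ of $F-F_h$ is $O(1/P)$, uniformly on $[-L,L]$. Hence $F-D$ is admissible. For large $P$, using it in place of $F$ changes $E$ in (10) by at most $\lambda\mu/2$ while $|\eta|\le L$. The proposition follows with $\zeta:=\lambda\mu/2$. ∎

### D. Proof of Theorem 3

We may assume $\varepsilon\le1$. Set $X:=R\sup_{t\ge0}\|e^{\bar At}\|+2$ and $H:=X+1$. We will choose, in this order, a small $\tau$, a large $\ell$, large pairwise coprime integers $p_1,\dots,p_n$, and a small $\delta$.

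**1) The observer.** For $\ell>\|A\|$, define
$$W:=\int_0^\infty e^{-2\ell s}e^{-A^\top s}C^\top Ce^{-As}ds,\qquad S:=W^{1/2},$$
and $J:=S(A-W^{-1}C^\top C)S^{-1}$. Observability gives $W>0$. The identity $(A+\ell I)^\top W+W(A+\ell I)=C^\top C$ gives $v^\top Jv\le-\ell|v|^2$ for all $v$.

For large $\ell$ we have $\|S\|\le1$. Restricting the integral to $[0,\tau]$ shows that $\|S^{-1}\|\le M_\tau e^{\ell\tau}$, with $M_\tau$ independent of $\ell$.

Let $\upsilon(q)$ be the projection of $KS^{-1}q$ onto the ball of radius $\|K\|X$, and let
$$f(q,y):=Jq+S^{-1}C^\top y+SB\upsilon(q).$$
Then
$$f(q,Cx)-S\big(Ax+B\upsilon(q)\big)=J(q-Sx). \tag{17}$$

**2) The layer.** Choose a row $\gamma$ and a basis $\beta_1,\dots,\beta_m$ of $\mathbb R^m$ with $\gamma CB\beta_1=1$ and $\gamma CB\beta_i=0$ for $i>1$. Let $\Pi:=p_1\cdots p_n$. By the Chinese remainder theorem, choose integers $a_i$ with $a_i\equiv1\pmod{p_i}$ and $a_i\equiv0\pmod{p_l}$ for $l\ne i$.

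With $d_i:=2H/(p_i-1)$, decode the output as
$$\iota(y):=\Big\lfloor\frac{\gamma y}\delta-\frac14\Big\rfloor,\qquad\hat q_i(y):=-H+d_i\,(\iota(y)\bmod p_i)\in[-H,H].$$
Let $\tilde f_i(y):=f_i(\hat q(y),y)$, except that positive values are replaced by $0$ when $\hat q_i=H$, and negative values are replaced by $0$ when $\hat q_i=-H$. Finally, let
$$\sigma(y):=\min\big\{1,\ 16\operatorname{dist}(\gamma y/\delta,\ \mathbb Z+\tfrac14)\big\}.$$
Since $\sigma$ vanishes where $\iota$ jumps, the functions $\sigma\tilde f_i$ and $\sigma\upsilon(\hat q)$ are continuous. They have at most linear growth.

A *pair* with signal $h(y)$ and weight $\alpha$ consists of two neurons, with currents $h_+$ and $(-h)_+$ and weights $\alpha$ and $-\alpha$. Its signed spike count $j$ satisfies
$$\Big|j(t)-j(t_0)-\int_{t_0}^th(y)\Big|\le2. \tag{18}$$
The layer consists of the following $n+m+1$ pairs:

- one *clamping* pair, with signal $-(32\Gamma/\delta)\sin(2\pi\gamma y/\delta)$, weight $\delta\beta_1/32$ and count $j_0$, where $\Gamma:=3(1+\|\gamma CA\|X)$;
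- $n$ *memory* pairs, with signals $\sigma\tilde f_i/d_i$, weights $a_i\delta\beta_1$ and counts $j_i$;
- $m$ *actuating* pairs, with weights $\Pi\delta\beta_i$.

The signals of the actuating pairs are chosen so that the sum of signal times weight over all pairs equals $\sigma\upsilon(\hat q)$. By (18),
$$\int_0^tu=\int_0^t\sigma\upsilon(\hat q)+E(t),\qquad|E|\le M_3\delta, \tag{19}$$
with $M_3$ independent of $\delta$. Let $t^*:=\inf\{t:|x(t)|>X\}$. Steps 3 and 4 concern the interval $[0,t^*)$.

**3) The digits are protected.** We have
$$\frac{\gamma y}\delta\in\psi+\sum\nolimits_ia_ij_i+\Pi\mathbb Z,\qquad\psi:=\frac1\delta\Big(\gamma Cx_0+\int_0^t\gamma CAx\Big)+\frac{j_0}{32}.$$
By (18), $\psi$ is within $1/16$ of the absolutely continuous function $\tilde\psi$ defined by
$$\tilde\psi(0)=\psi(0),\qquad\delta\,\dot{\tilde\psi}=\gamma CAx-\Gamma\sin2\pi\psi.$$
Since $\sin(\pi/8)>1/3$, we have $\dot{\tilde\psi}\le-1/\delta$ when $\tilde\psi\in\mathbb Z+[\frac18,\frac38]$, and $\dot{\tilde\psi}\ge1/\delta$ when $\tilde\psi\in\mathbb Z+[\frac58,\frac78]$.

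Suppose that $\tilde\psi$ is ever in $l+(\frac18,\frac38)$ for an integer $l$. Then it leaves this set within time $\delta/4$, and remains in $l+[-\frac18,\frac18]$ afterwards. So, apart from one interval of length at most $\delta/4$, the set $[0,t^*)$ consists of at most two *good* intervals. On each of them $\tilde\psi\in l+[\frac38,\frac98]$ for a fixed integer $l$. Consequently, on a good interval,
$$\sigma(y)=1,\qquad\iota(y)\equiv l+j_i\pmod{p_i}.$$

**4) The estimate converges.** Consider a good interval starting at $t_0$. While $\hat q_i=H$, the neuron that increases $j_i$ has zero current and cannot fire. The symmetric statement holds at $-H$. So the residues never wrap around, and
$$\hat q_i(t)=\hat q_i(t_0)+d_i\big(j_i(t)-j_i(t_0)\big).$$

Define
$$q(t):=\hat q(t_0)+\int_{t_0}^t\tilde f,\qquad v:=q-S(x-BE),\qquad\hat v:=\hat q-Sx.$$
By (18) and (19),
$$|v-\hat v|\le\theta:=2|(d_1,\dots,d_n)|+\|B\|M_3\delta,$$
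and we require $\theta\le1$. By (17), $\dot v=J\hat v+\tilde f-f$, where $f=f(\hat q,y)$.

If $\hat q_i=H$, then $\hat v_i\ge1$, so $v_i\ge0$, while $\tilde f_i-f_i\le0$. The case $\hat q_i=-H$ is symmetric, and otherwise $\tilde f_i=f_i$. Therefore $v^\top(\tilde f-f)\le0$, and
$$v^\top\dot v\le-\ell|v|^2+\|J\|\theta|v|.$$
Since $|v(t_0)|\le2\sqrt nH+1$, at all times $t\ge t_0+2\tau$ in the good interval we get
$$|S^{-1}\hat q-x|\le M_\tau e^{\ell\tau}\Big[(2\sqrt nH+1)e^{-2\ell\tau}+\Big(1+\frac{\|J\|}\ell\Big)\theta\Big].$$
Given $\tau$, this is at most $\tau$ if we take $\ell$ large, then the $p_i$ large, and then $\delta$ small. We also require $\delta\le\tau$ and $M_3\delta\le\tau$.

**5) The emulation error.** Let $\rho:=\sigma\upsilon(\hat q)-Kx$. On $[0,t^*)$ we have $|\rho|\le2\|K\|X$. By Step 4, $|\rho|\le\|K\|\tau$ outside a set of measure at most $5\tau$. Using (19) and integrating by parts, as in [1, Thm. 2], we obtain
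$$x(t)-e^{\bar At}x_0=BE(t)+\int_0^te^{\bar A(t-s)}\big(B\rho(s)+\bar ABE(s)\big)ds.$$
For all finite $t\le t^*$, the norm of the right-hand side is at most $M_4\tau$, where $M_4$ depends only on $\bar A$, $B$, $K$ and $X$.

Take $\tau:=\varepsilon/M_4$. If $t^*$ were finite, then $|x(t^*)|\le X-1$, which by right-continuity contradicts the definition of $t^*$. Hence $t^*=\infty$ and (11) holds. No step used the initial potentials. ∎

## References

[1] E. Petri, K. J. A. Scheres, E. Steur, and W. P. M. H. Heemels, "Emulation-based neuromorphic control for the stabilization of LTI systems," arXiv:2511.11875, 2025.

[2] L. Eilers et al., "On the stability of event-based control with neuronal dynamics," arXiv:2511.18015, 2025.

[3] L. Eilers and J.-P. Pfister, "Stability analysis of nonlinear spiking control systems," arXiv:2612.27257, 2026.

[4] C. Fernandez Lorden, E. Petri, W. P. M. H. Heemels, and A. Franci, "Proportional neuro-impulsive control of SISO LTI systems," arXiv:2611.13043, 2026.

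[5] E. Petri, R. Postoyan, E. Steur, and W. P. M. H. Heemels, "Robust stabilization with spiking neuronal communication," arXiv:2609.05054, 2026.

[6] F. S. Slijkhuis, S. W. Keemink, and P. Lanillos, "Closed-form control with spike coding networks," arXiv:2212.12887.

[7] A. Kh. Gelig and A. N. Churilov, *Stability and Oscillations of Nonlinear Pulse-Modulated Systems*. Birkhäuser, 1998.

[8] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[9] G. A. Leonov, "Brockett's problem in the theory of stability of linear differential equations," *St. Petersburg Math. J.*, vol. 13, 2002.

[10] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[11] J.-M. Bismut, "An example of interaction between information and control: The transparency of a game," *IEEE Trans. Autom. Control*, vol. 18, 1973.

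[12] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[13] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, 1992.

[14] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, 1995.

[15] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.

[16] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[17] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.
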